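# Exponential inequalities for suprema of martingales dominated by a random seminorm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a deviation bound for the normalized supremum of a family of martingales indexed by a countable subset $S$ of the Euclidean unit ball of $\mathbb R^D$. The differences satisfy a conditional Bernstein condition with deterministic scale. The random distance built from their total variance term is dominated by a Euclidean seminorm whose matrix $K$ is random and may depend on the whole trajectory. The bound involves only the realized spectrum of $K$. For sub-Gaussian differences and $\operatorname{tr}K\le1$, the largest possible expected supremum is of order exactly $D^{1/4}$. The corresponding order is $1$ for deterministic $K$, and $D^{1/2}$ without the martingale structure. If the closure of $S$ is convex, the order $D^{1/4}$ drops to at most $\log^3(eD)$.

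**Keywords** supremum of a random process · martingales · self-normalization · effective dimension · chaining argument · tree codes

## 1 Introduction

Our starting point is a theorem of Aubert and Lehéricy [1], which extends a result of Baraud [2]. Let $(Y_t)_{t\in S}$ be a process indexed by a countable set $S\subset\mathbb R^D$, and let $R_2,R_\infty$ be random distances such that for all $s,t\in S$ and $\lambda\ge0$,

$$\mathbb E\exp\left(\lambda(Y_s-Y_t)-\frac{\lambda^2R_2(s,t)^2}{2(1-\lambda R_\infty(s,t))_+}\right)\le1.\tag{1}$$

Suppose that $R_2(s,t)\le N_2(s-t)\le v$ and $R_\infty(s,t)\le N_\infty(s-t)\le w$ for two *deterministic* seminorms $N_2,N_\infty$. Fix $t_0\in S$ and $\sigma,x>0$, and put $y=x+D\log(\frac v\sigma\vee e)$. Then, outside an event of probability at most $2(\log_+(v/\sigma)+1)e^{-x}$,

$$\sup_{t\in S}\frac{Y_t-Y_{t_0}}{R_2(t,t_0)^2+\sigma^2}\le80\,\sigma^{-2}\left(\sigma\sqrt y+wy\right).\tag{2}$$

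The normalization in (2) is random, but the complexity term is deterministic and involves the ambient dimension. One would like to use an effective dimension instead. Suppose that $S$ lies in the Euclidean unit ball, $R_\infty=0$ and $N_2(t)^2=t^{\mathsf T}Kt$. For deterministic $K$, the majorizing measure theorem [3] gives

$$\mathbb E\sup_{t\in S}(Y_t-Y_{t_0})\le C\sqrt{\operatorname{tr}K}.\tag{3}$$

In an adaptive experiment, however, the natural $K$ is an upper bound on the observed information, and its eigenvectors depend on the data. A deterministic matrix dominating all its values may need a trace $D$ times larger. What remains of (3) when the seminorm $N_2$ is itself random?

We are not aware of earlier work on this question for nonlinear families. The maximal inequalities of [4, 5] allow a random multiple of a deterministic distance, but not a random shape. For linear families, (3) follows from the orthogonality of martingale differences, and much finer results exist: see [6] for domination of the terminal bracket in UMD spaces, and [7, 8] for dimension-free self-normalized bounds. Sequential contraction inequalities [9, 10, 11] do compare nonlinear and linear families, in general at a logarithmic price. They require a Lipschitz comparison at each time step, whereas $R_2\le N_2$ only constrains the sum over all steps.

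This note answers the question. When $R_\infty=0$ and $\operatorname{tr}K\le1$ almost surely, the largest possible value of $\mathbb E\sup_t(Y_t-Y_{t_0})$ has the following order.

| Matrix $K$ | Process | Subset $S$ of the ball | Order |
|---|---|---|---|
| deterministic | satisfies (1) | arbitrary | $1$, by (3) |
| random | satisfies (1) | arbitrary, or dense in the ball | $D^{1/2}$ |
| random | martingales | arbitrary | $D^{1/4}$ |
| random | martingales | with convex closure | at most $\log^3(eD)$ |

For martingales, the upper bounds come from an exponential inequality in which both the normalization and the complexity term are random. For arbitrary $S$, we find the exact order under any prescribed bound, in the sense of weak majorization, on the spectrum of $K$.

## 2 Main results

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a positive semidefinite matrix $K$, we put $|t|_K=(t^{\mathsf T}Kt)^{1/2}$, and $\Lambda_m(K)$ is the sum of its $m$ largest eigenvalues. The letter $C$ stands for positive universal constants that may change from line to line.

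**Assumption 1.** The set $S$ is a countable subset of the unit ball of $\mathbb R^D$. On a probability space $(\Omega,\mathcal F,\mathbb P)$ with a filtration $(\mathcal F_i)_{0\le i\le n}$, we have $Y_t=\sum_{i=1}^nd_i(t)$, where $d_i(t)$ is $\mathcal F_i$-measurable. There are a constant $w\ge0$ and $\mathcal F_{i-1}$-measurable pseudo-distances $r_i$ on $S$ such that, whenever $\lambda\ge0$ and $\lambda w|s-t|<1$,

$$\mathbb E\left[e^{\lambda(d_i(s)-d_i(t))}\,\middle|\,\mathcal F_{i-1}\right]\le\exp\left(\frac{\lambda^2r_i(s,t)^2}{2(1-\lambda w|s-t|)}\right).\tag{4}$$

Finally, $K$ is a random positive semidefinite matrix such that, almost surely, for all $s,t\in S$,

$$R_2(s,t):=\Big(\sum_{i=1}^nr_i(s,t)^2\Big)^{1/2}\le|s-t|_K.\tag{5}$$

Condition (4) is the usual conditional Bernstein condition for martingale differences. It implies (1) with $R_\infty(s,t)=w|s-t|$, and $w=0$ is the sub-Gaussian case. The matrix $K$ only has to be $\mathcal F$-measurable.

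The relevant function of the spectrum is given by

$$\Gamma(K)^2=\min_{m\in\mathbb N,\ 1\le m\le\sqrt D}\left\{\frac Dm\,\Lambda_m(K)+m\operatorname{tr}K\right\}.$$

Taking $m=1$ and $m=\lfloor\sqrt D\rfloor$ for the upper bounds, we see that

$$\operatorname{tr}K\le\Gamma(K)^2\le\big(2D\|K\|\big)\wedge\big(3\sqrt D\operatorname{tr}K\big).\tag{6}$$

**Theorem 2.** *Under Assumption 1, consider either of the following cases:*

*(a) $S$ is arbitrary, and $\Theta=\Gamma(K)$;*

*(b) the closure of $S$ is convex, and $\Theta=\sqrt{\operatorname{tr}K}\,\log^3(eD)$.*

*Then, for all $t_0\in S$ and all $\lambda>0$ with $8\lambda w\le1$,*

$$\mathbb E\exp\left(\sup_{t\in S}\Big[\lambda(Y_t-Y_{t_0})-4\lambda^2R_2(t,t_0)^2\Big]-CD\log\Big(1+\frac{\lambda\Theta}D+\lambda w\Big)\right)\le C.\tag{7}$$

No deterministic bound on $K$ is needed, and the constants do not depend on $n$. Counterparts of (2) and (3) follow.

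**Corollary 3.** *In the setting of Theorem 2, for all $\sigma,x>0$, with probability at least $1-Ce^{-x}$,*

$$\sup_{t\in S}\frac{Y_t-Y_{t_0}}{R_2(t,t_0)^2+\sigma^2}\le C\sigma^{-2}\left(\Theta+\sigma\sqrt x+w(x+D)\right).$$

*Moreover, $\mathbb E\sup_{t\in S}(Y_t-Y_{t_0})\le C\big((\mathbb E\,\Theta^2)^{1/2}+wD\big)$.*

*Proof.* The logarithmic term in (7) is at most $C\lambda(\Theta+wD)$. Markov's inequality with $1/\lambda=\sigma/\sqrt x+8w$ gives the first claim. Since $R_2^2\le4\Theta^2$, Jensen's inequality bounds the expected supremum by $16\lambda\mathbb E\Theta^2+C(\mathbb E\Theta+wD+1/\lambda)$. Let $1/\lambda$ decrease to $(\mathbb E\Theta^2)^{1/2}+8w$. □

The next result shows that $\Gamma$ is the right function for every spectral profile.

**Theorem 4.** *Let $K_0$ be a deterministic positive semidefinite $D\times D$ matrix. There are a finite set $S$ and martingales*
$$Y_t=\sum_{i=1}^nh_{t,i}(X_1,\dots,X_{i-1})\,X_i,\qquad t\in S,$$
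*with $n\le D$ and independent standard Gaussian $X_i$, having the following properties. Assumption 1 holds with $w=0$, $r_i(s,t)=|h_{s,i}-h_{t,i}|$, and a random matrix $K$ such that $\Lambda_k(K)\le\Lambda_k(K_0)$ for all $k$. For every $t_0\in S$,*
$$\mathbb E\sup_{t\in S}(Y_t-Y_{t_0})\ge\Gamma(K_0)/C.$$

Under the constraints $\Lambda_k(K)\le\Lambda_k(K_0)$ we have $\Gamma(K)\le\Gamma(K_0)$, so this matches Corollary 3. If $K_0$ is a rank one projection, the constraints reduce to $\operatorname{tr}K\le1$, and $\Gamma(K_0)^2\ge2\sqrt D$. This gives the third row of the table. The second row follows from the next proposition, the matching upper bound being [2] applied with $R_2(s,t)\le|s-t|$.

**Proposition 5.** *Let $D\ge128$ and let $S$ be countable and dense in the unit ball. There are a random matrix $K$ with $\operatorname{tr}K=2$ and a centered process satisfying (1) with $R_2(s,t)=|s-t|_K$ and $R_\infty=0$, such that $\mathbb E\sup_{t\in S}(Y_t-Y_{t_0})\ge\sqrt D/12$.*

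**Comments.**

- Suppose that Assumption 1 holds with $\|K\|\le v^2$. By (6), inequality (7) with $1/\lambda=\sigma/\sqrt y+8w$ gives back (2) up to a universal constant, with failure probability $Ce^{-x}$.
- By Proposition 5, no argument based on (1) alone can prove either case of Theorem 2. By Theorem 4, convexity cannot be dropped in case (b).
- We do not claim that the power of the logarithm in case (b) is optimal. Also, only $N_2$ is made random here: the scale $w$ remains deterministic.

**Example 6.** Let $T$ be a compact convex subset of the unit ball and $t_0\in T$. We observe $f_i(t_0)+X_i$ for $i\le n$. The noise is adapted and conditionally $1$-sub-Gaussian, and each $f_i$ is an $\mathcal F_{i-1}$-measurable function of class $C^1$ near $T$. Let $K$ be any random matrix with
$$\sum_{i=1}^n\nabla f_i(t)\nabla f_i(t)^{\mathsf T}\preceq K\qquad\text{for all }t\in T.$$
Integration along segments shows that $Y_t=\sum_if_i(t)X_i$ satisfies Assumption 1 with $w=0$, on any countable dense subset of $T$ containing $t_0$. A least squares estimator $\hat t\in T$ satisfies $R_2(\hat t,t_0)^2\le2(Y_{\hat t}-Y_{t_0})$. By continuity and (7) with $\lambda=1/16$, with probability at least $1-Ce^{-x}$,
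$$\sum_{i=1}^n\big(f_i(\hat t)-f_i(t_0)\big)^2\le C\left(x+D\log\Big(1+\frac{\sqrt{\operatorname{tr}K}\log^3(eD)}D\Big)\right)\le C\left(x+\sqrt{\operatorname{tr}K}\log^3(eD)\right).$$
The bound deduced in the same way from (2) is always at least of order $D$.

## 3 Proofs

Theorem 2 is proved by a chaining argument in which the points of the chain move in time. Predictable approximations of this kind underlie the sequential covers of [9, 10]. We measure their complexity by relative entropy, as in [12, 13]. The main step is to construct them from (5) alone. The lower bounds are proved last.

Fix $\gamma>0$, a probability $\mathbb Q\ll\mathbb P$ under which $\Theta\le\gamma$ almost surely, and a random variable $\tau$ taking finitely many values in $S$. A *tracker* consists of

- a standard probability space $(\mathcal Z,\mathcal B,\mu)$, whose elements are called seeds;
- maps $u_i:\Omega\times\mathcal Z\to S$, $1\le i\le n$, where $u_i$ is $\mathcal F_{i-1}\otimes\mathcal B$-measurable;
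- a Markov kernel $\nu$ from $(\Omega,\mathcal F)$ to $\mathcal Z$.

We write $\mathbf E$ for the expectation under $\mathbb Q(d\omega)\nu(\omega,dz)$. The *cost* of the tracker is $\mathbf E\,\mathrm{KL}(\nu(\omega,\cdot)\,\|\,\mu)$. Its *error* is $\mathbf E\sum_ir_i(u_i,\tau)^2$, and its *radius* is the essential supremum of $\max_i|u_i-\tau|$.

Trackers can be glued. Let $J$ be a random variable with at most $M$ values, and suppose that a tracker is given for each law $\mathbb Q(\cdot\mid J=j)$. Take the disjoint union of the seed spaces, the uniform mixture of the measures $\mu_j$, and the kernel $\nu_{J(\omega)}(\omega,\cdot)$. The resulting error and radius are at most the largest individual ones. The cost is at most the largest individual cost plus $\log M$.

For $0<I\le D$, let
$$g(I)=\gamma\,(I/D)^{1/4}\ \text{ in case (a)},\qquad g(I)=\gamma\,\frac{1\wedge\sqrt I}{\log(eD)}\ \text{ in case (b)}.$$

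**Proposition 7.** *Assume that $\tau$ lies $\mathbb Q$-almost surely in a fixed ball of radius $\rho>0$. For each $0<I\le D$, there is a tracker with cost at most $2I$, error at most $C\rho^2g(I)^2/I$ and radius at most $3\rho$.*

*Proof of Proposition 7.* The construction uses neither (4) nor the fact that $S$ lies in the unit ball. After translating and dilating $S$, and dividing each $r_i$ by $\rho$, we may therefore assume that $\rho=1$ and $|\tau|\le1$.

We first reveal enough about $\tau$ to keep its conditional covariance small. The following lemma is a variant of the pinning lemmas of [14, 15]. We need a bound that holds almost surely and at all times, for a cost that does not grow with $n$.

**Lemma 8.** *There is a kernel producing signs $(\xi_{i,k})_{0\le i<n,\,k\ge1}$, of cost at most $I$ relative to independent fair signs, such that the $\sigma$-fields $\mathcal G_i=\mathcal F_i\vee\sigma(\xi_{j,k}:j\le i,\ k\ge1)$ satisfy*
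$$\operatorname{Cov}(\tau\mid\mathcal G_i)\preceq I^{-1}\mathrm{Id}\qquad\text{almost surely, for all }i<n.\tag{8}$$

*Proof of Lemma 8.* Draw the signs in lexicographic order. At stage $(i,k)$, let $\mathcal H$ be generated by $\mathcal F_i$ and the earlier signs, and put $\bar\tau=\mathbf E[\tau\mid\mathcal H]$. Let $\ell=\ell_{i,k}$ be the largest eigenvalue of $\operatorname{Cov}(\tau\mid\mathcal H)$, with an $\mathcal H$-measurable unit eigenvector $\theta$. Given $\omega$ and the earlier signs, draw $\xi=\xi_{i,k}$ with mean
$$\beta=\tfrac12\langle\theta,\tau-\bar\tau\rangle\mathbf 1_{\ell>1/I}\in[-1,1].$$
Given $\mathcal H$ alone, $\xi$ is a fair sign. Hence
$$\mathbf E[\tau\mid\mathcal H,\xi]-\bar\tau=\xi\,\mathbf E[(\tau-\bar\tau)\beta\mid\mathcal H]=\tfrac12\,\xi\,\ell\,\theta\,\mathbf 1_{\ell>1/I}.$$
These are orthogonal martingale increments, so
$$\tfrac14\sum_{i,k}\mathbf E\big[\ell_{i,k}^2\mathbf 1_{\ell_{i,k}>1/I}\big]\le\mathbf E|\tau|^2\le1.\tag{9}$$
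A sign of mean $\beta$ has relative entropy at most $\beta^2$ with respect to a fair sign, and $\mathbf E[\beta^2\mid\mathcal H]=\frac\ell4\mathbf 1_{\ell>1/I}$. By the chain rule and (9), the cost is at most $I$.

By (9) again, almost surely only finitely many $\ell_{i,k}$ exceed $1/I$. Letting $k\to\infty$ and using martingale convergence gives (8). □

*Notation common to both cases.* Let $\mathcal G_n$ be generated by $\mathcal F$ and all the signs. Put
$$\hat\tau_i=\mathbf E[\tau\mid\mathcal G_i],\qquad\delta_i=\hat\tau_i-\hat\tau_{i-1},\qquad K_i=\mathbf E[K\mid\mathcal G_i],$$
so that $\hat\tau_n=\tau$ and $K_n=K$. Note that (8) extends to all stopping times. The pseudo-distance $R^{(i)}=(r_1^2+\dots+r_i^2)^{1/2}$ is $\mathcal G_{i-1}$-measurable. Taking conditional expectations in the square of (5), we get, almost surely,
$$R^{(i)}(s,t)\le|s-t|_{K_j}\qquad\text{for all }j\ge i-1\text{ and all }s,t\in S.\tag{10}$$

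Given a parameter $m\ge1$, we cut time into epochs $(T_{j-1},T_j]$, where $T_0=0$ and
$$T_j=n\wedge\inf\{i>T_{j-1}:|\hat\tau_i-\hat\tau_{T_{j-1}}|^2>1/m\}.$$
Let $N$ be the first $j$ with $T_j=n$. The increments $\Delta_j=\hat\tau_{T_j}-\hat\tau_{T_{j-1}}$ are orthogonal, and $|\Delta_j|^2>1/m$ for $j<N$. Therefore
$$\mathbf EN\le1+m\le2m.\tag{11}$$

For $j\le N$, write $\Delta_j=a_j+b_j$, where $b_j=\delta_{T_j}$ is the last jump of the epoch. Then $|a_j|^2\le1/m$. For $j>N$, put $a_j=b_j=0$. Define
$$U=\sum_ja_ja_j^{\mathsf T},\qquad V_i=\mathbf E[\delta_i\delta_i^{\mathsf T}\mid\mathcal G_{i-1}],\qquad V=\sum_iV_i.$$
We have $\mathbf E\operatorname{tr}U\le2$ and $\mathbf E\operatorname{tr}V\le1$. Since $a_ka_k^{\mathsf T}\preceq2\Delta_k\Delta_k^{\mathsf T}+2b_kb_k^{\mathsf T}$, orthogonality and (8) give
$$\mathbf E\Big[\sum_{k>j}a_ka_k^{\mathsf T}\,\Big|\,\mathcal G_{T_j}\Big]\preceq\frac4I\,\mathrm{Id},\qquad\mathbf E\Big[\sum_{k\ge i}V_k\,\Big|\,\mathcal G_{i-1}\Big]\preceq\frac1I\,\mathrm{Id}.\tag{12}$$
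Finally,
$$\sum_j|a_j|_K^2=\operatorname{tr}(KU),\qquad\mathbf E\sum_{j\le N}|b_j|^2_{K_{T_j-1}}\le\sum_i\mathbf E\operatorname{tr}(K_{i-1}V_i)=\mathbf E\operatorname{tr}(KV).\tag{13}$$

*Case (a).* Put $\eta=2\gamma^2/\sqrt{ID}=2g(I)^2/I$. Let $m^*$ be the smallest minimizer in the definition of $\Gamma(K)$, and let $m=\lfloor m^*\sqrt{I/D}\rfloor$. This random integer lies in $[0,\sqrt I]$, and $\log(1+\lfloor\sqrt I\rfloor)\le I$. By gluing, we may condition on $m$ before carrying out the construction above. It then suffices to find a tracker of cost at most $I$ when $m$ is deterministic.

If $m=0$, then $\|K\|\le\Lambda_{m^*}(K)\le m^*\gamma^2/D\le\eta/2$. A constant tracker, equal to a point of the support of $\tau$, has cost $0$ and error at most $2\eta$.

Now let $m\ge1$. Then $m\le m^*\le2m\sqrt{D/I}$, and $\Gamma(K)\le\gamma$ yields
$$\Lambda_m(K)\le m\eta,\qquad\operatorname{tr}K\le I\eta/m,\qquad m\le\sqrt I.\tag{14}$$
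Append to the seed $n$ uniform variables, independent of everything else. They cost nothing. Use them to draw points $\tilde\tau_0,\dots,\tilde\tau_{n-1}$, where $\tilde\tau_i$ is drawn from the conditional law of $\tau$ given $\mathcal G_i$. Set
$$u_i=\tilde\tau_{T_{j-1}}\qquad\text{for }T_{j-1}<i\le T_j.$$
This is a tracker of cost at most $I$ and radius at most $2$.

The $j$-th epoch contributes at most $R^{(T_j)}(\tau,\tilde\tau_{T_{j-1}})^2$ to $\sum_ir_i(u_i,\tau)^2$. Write $\epsilon_i=\tilde\tau_i-\hat\tau_i$. The triangle inequality through $\tilde\tau_{T_j-1}$, together with (10), gives
$$R^{(T_j)}(\tau,\tilde\tau_{T_{j-1}})\le\big|(\tau-\hat\tau_{T_j})+b_j-\epsilon_{T_j-1}\big|_{K_{T_j-1}}+\big|\epsilon_{T_j-1}+a_j-\epsilon_{T_{j-1}}\big|_K.$$
Split the right-hand side into six terms. By (8) and (14), each of the three terms involving $\epsilon$ has conditional second moment at most $\eta/m$ given $\mathcal G_n$. The same holds for $|\tau-\hat\tau_{T_j}|_{K_{T_j-1}}$ given $\mathcal G_{T_j}$. Summing over $j\le N$ and using (11) and (13), we bound the error by
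$$6\big(8\eta+\mathbf E\operatorname{tr}(KU)+\mathbf E\operatorname{tr}(KV)\big).\tag{15}$$

Separating the $m$ largest eigenvalues of $K$ from the others, which are at most $\eta$, we obtain
$$\operatorname{tr}(KA)\le\eta\,(m\|A\|+\operatorname{tr}A)\qquad\text{for all }A\succeq0.$$
It remains to bound $\|U\|$ and $\|V\|$. The matrix $U$ has the same norm as the Gram matrix $(\langle a_j,a_k\rangle)_{j,k}$, whose diagonal entries are at most $1/m$. Bound its off-diagonal part in Hilbert–Schmidt norm. By (12),
$$\mathbf E\|U\|\le\frac1m+\Big(2\,\mathbf E\sum_{j<k}\langle a_j,a_k\rangle^2\Big)^{1/2}\le\frac1m+\Big(\frac8I\,\mathbf E\operatorname{tr}U\Big)^{1/2}\le\frac1m+\frac4{\sqrt I}.$$
Similarly,
$$\mathbf E\|V\|^2\le\mathbf E\operatorname{tr}(V^2)\le2\sum_i\mathbf E\operatorname{tr}\Big(V_i\sum_{k\ge i}V_k\Big)\le\frac2I.$$
Since $m\le\sqrt I$, we get $\mathbf E\operatorname{tr}(KU)\le7\eta$ and $\mathbf E\operatorname{tr}(KV)\le3\eta$. Thus (15) is at most $108\eta$, which settles case (a).

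*Case (b).* Here $\operatorname{tr}K\le\kappa:=\gamma^2/\log^6(eD)$. If $I<1$, a constant tracker has error at most $4\kappa\le4g(I)^2/I$. Let $I\ge1$, and use the epochs with parameter $m=I$.

We need the following matrix form of the John–Nirenberg inequality. Estimates of this type are known [16, 17], and we include a derivation after the present proof.

**Lemma 9.** *Let $W_1,\dots,W_J$ be bounded positive semidefinite $D\times D$ random matrices, adapted to a filtration $(\mathcal H_j)$. If $\mathbf E[\sum_{k\ge j}W_k\mid\mathcal H_j]\preceq\mathrm{Id}$ for all $j$, then $\mathbf E\|\sum_jW_j\|\le C\log^2(eD)$.*

By (5), each $r_i$ extends by continuity to the closure $\bar S$, and (10) remains true there. By convexity, $\hat\tau_i\in\bar S$. We take
$$u_i=\hat\tau_{T_{j-1}}\qquad\text{for }T_{j-1}<i\le T_j.$$
To obtain values in $S$, compose with a Borel map $\bar S\to S$ that moves points by at most $\varepsilon$. This adds at most $\varepsilon$ to the radius and at most $\varepsilon\sqrt{n\kappa}$ to the square root of the error. As $\varepsilon>0$ is arbitrary, we may ignore this rounding.

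Let $L=\lceil\log_2I\rceil$ and $j(l)=2^l\lceil j/2^l\rceil$. As in the Rademacher–Menshov argument, we follow a dyadic path. For $i$ in the $j$-th epoch, join $u_i$ to $\tau$ by
$$\hat\tau_{T_{j-1}}\to\hat\tau_{T_j-1}\to\hat\tau_{T_{j(0)}}\to\hat\tau_{T_{j(1)}}\to\dots\to\hat\tau_{T_{j(L)}}\to\tau.$$
The *energy* of one of these $L+3$ arrows is the expectation of the sum over $i$ of its squared $r_i$-length. By Minkowski's inequality, it suffices to bound each energy by $C\kappa\log^2(eD)/I$. Indeed, the error is then at most
$$C(L+3)^2\kappa\log^2(eD)/I\le Cg(I)^2/I.$$

By (10) and (13), the first two energies are at most $\kappa\mathbf E\|U\|$ and $\kappa\mathbf E\|V\|$. Both have the required size by Lemma 9, (12) and the bound $|a_j|^2\le1/I$.

The arrow from index $j(l)$ to index $j(l+1)$ is trivial unless $q=j(l)$ is an odd multiple of $2^l$, in which case $j(l+1)=q+2^l$. All the times $i$ associated with a given $q$ satisfy $i\le T_q$. Put
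$$z_q=\hat\tau_{T_{q+2^l}}-\hat\tau_{T_q},\qquad W_q=\mathbf E[z_qz_q^{\mathsf T}\mid\mathcal G_{T_q}].$$
By (10), the energy of this arrow is at most
$$\sum_q\mathbf E|z_q|^2_{K_{T_q}}=\sum_q\mathbf E\operatorname{tr}(KW_q)\le\kappa\,\mathbf E\Big\|\sum_qW_q\Big\|,$$
where $q$ runs over the odd multiples of $2^l$. The $z_q$ are increments of $\hat\tau$ over disjoint intervals. Hence $\mathbf E[\sum_{q'\ge q}W_{q'}\mid\mathcal G_{T_q}]\preceq I^{-1}\mathrm{Id}$ by (8), and Lemma 9 applies again.

For the last arrow, let $q$ run over the positive multiples of $2^L$. By (8), (10) and (11), the energy is at most
$$\sum_q\mathbf E|\tau-\hat\tau_{T_q}|^2_{K_{T_q}}\le\frac\kappa I\sum_q\mathbf E\,\mathbf 1_{q<N}\le\frac\kappa I\cdot\frac{\mathbf EN}{2^L}\le\frac{2\kappa}I.$$
This proves Proposition 7. □

*Proof of Lemma 9.* For a positive semidefinite random matrix $A$, write $\|A\|_p=(\mathbf E\operatorname{tr}A^p)^{1/p}$. We use the noncommutative Stein inequality of Pisier and Xu [18]. For bounded random matrices $x_j$, with $y_j=\mathbf E[x_j\mid\mathcal H_j]$ and $1<p\le2$, it reads
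$$\Big\|\Big(\sum_jy_j^{\mathsf T}y_j\Big)^{1/2}\Big\|_p\le\frac C{p-1}\Big\|\Big(\sum_jx_j^{\mathsf T}x_j\Big)^{1/2}\Big\|_p.\tag{16}$$
The order of the constant is due to Randrianantoanina. It is stated in [19, Theorems 3 and 6] for the conjugate exponent, and the two constants agree because $(x_j)\mapsto(y_j)$ is self-adjoint.

Let $W=\sum_jW_j$, and let $\Pi$ be the projection onto a top eigenvector of $W$. Take $x_j=W_j^{1/2}\Pi$. Then
$$\sum_jx_j^{\mathsf T}x_j=\|W\|\,\Pi,\qquad\mathbf E\|W\|=\sum_j\mathbf E\operatorname{tr}(W_j^{1/2}y_j).$$
We now follow the classical proof of Fefferman's inequality. For $\varepsilon>0$, the matrices $A_j=(\varepsilon\,\mathrm{Id}+\sum_{k\le j}y_k^{\mathsf T}y_k)^{1/2}$ are adapted and nondecreasing. By the Cauchy–Schwarz inequality,
$$(\mathbf E\|W\|)^2\le\Big(\sum_j\mathbf E\operatorname{tr}(A_jW_j)\Big)\Big(\sum_j\mathbf E\operatorname{tr}\big(A_j^{-1}(A_j^2-A_{j-1}^2)\big)\Big).$$
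Writing $A_j=A_1+\sum_{k=2}^j(A_k-A_{k-1})$ and using the hypothesis, we bound the first factor by $\mathbf E\operatorname{tr}A_J$. The second factor is at most $2\,\mathbf E\operatorname{tr}A_J$, because
$$2\operatorname{tr}(A_j-A_{j-1})-\operatorname{tr}\big(A_j^{-1}(A_j^2-A_{j-1}^2)\big)=\operatorname{tr}\big((A_j-A_{j-1})A_j^{-1}(A_j-A_{j-1})\big)\ge0.$$
Let $\varepsilon\to0$, then apply Hölder's inequality and (16):
$$\mathbf E\|W\|\le\frac{CD^{1-1/p}}{p-1}\big(\mathbf E\|W\|^{p/2}\big)^{1/p}\le\frac{CD^{1-1/p}}{p-1}\big(\mathbf E\|W\|\big)^{1/2}.$$
The choice $p=1+1/\log(eD)$ gives the lemma. □

*Proof of Theorem 2.* Keep $\gamma,\mathbb Q,\tau$ as above, and assume that $H=\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)$ is finite. When several trackers are used together, their seeds are drawn independently given $\omega$.

*One link of the chain.* Let $u,u'$ be trackers with costs $c,c'$, and let $\beta>0$. By (4) and predictability, the variable
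$$F=\sum_i\Big(\beta\big(d_i(u_i')-d_i(u_i)\big)-\beta^2r_i(u_i',u_i)^2\Big)\mathbf 1_{\beta w|u_i'-u_i|\le1/2}$$
satisfies $\int e^F\,d(\mathbb P\otimes\mu\otimes\mu')\le1$. The joint law of $\omega$ and the two seeds has relative entropy $H+c+c'$ with respect to this product measure. By the Donsker–Varadhan inequality, $F_+$ is integrable and $\mathbf EF\le H+c+c'$. Consequently, if $\beta w|u_i'-u_i|\le1/2$ almost surely for all $i$,
$$\mathbf E\sum_i\big(d_i(u_i')-d_i(u_i)\big)\le\beta\,\mathbf E\sum_ir_i(u_i',u_i)^2+\frac{H+c+c'}\beta.\tag{17}$$

*The levels.* For $k\in\mathbb Z$, define
$$\begin{aligned}I_k&=4^kD,&\rho_k&=1,&g_k&=g(I_k)+2^kwD&&\text{if }k\le0,\\ I_k&=D,&\rho_k&=2^{-k},&g_k&=2^{-k}g_0&&\text{if }k>0,\end{aligned}$$
and put $\lambda_k=I_k/(18g_k)$. In both cases (a) and (b), we have $g_0\le\gamma+wD$ and
$$2\le\frac{\lambda_{k+1}}{\lambda_k}\le4,\qquad\lambda_kw\rho_k\le\frac1{18},\qquad\sum_{k\in\mathbb Z}(1+k_+)g_k\le C(\gamma+wD).\tag{18}$$

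For $k\le0$, apply Proposition 7 with $I=I_k$ and $\rho=1$. For $k>0$, cover the unit ball by at most $(3\cdot2^k)^D$ balls of radius $\rho_k$. Condition on the first ball containing $\tau$, apply Proposition 7 with $I=D$, and glue. We obtain trackers $u^k$, $k\in\mathbb Z$, with
$$\text{cost}\le C(1+k_+)I_k,\qquad\text{error}\le CI_k/\lambda_k^2,\qquad\text{radius}\le3\rho_k.$$

*Summing the links.* Let $k_0$ be the least integer with $\lambda_{k_0}\ge2\lambda$, so that $\lambda_{k_0}<8\lambda$. Apply (17) with $\beta=2\lambda$ to the constant tracker $t_0$ and to $u^{k_0}$. This is allowed because $8\lambda w\le1$ and $S$ has diameter at most $2$. We get
$$\mathbf E\sum_i\big(d_i(u_i^{k_0})-d_i(t_0)\big)\le4\lambda\,\mathbf ER_2(\tau,t_0)^2+\frac H{2\lambda}+\frac{C(1+(k_0)_+)I_{k_0}}{\lambda_{k_0}}.$$
For $k>k_0$ we have $|u_i^k-u_i^{k-1}|\le9\rho_k$, so (17) applies with $\beta=\lambda_k$ and gives
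$$\mathbf E\sum_i\big(d_i(u_i^k)-d_i(u_i^{k-1})\big)\le\frac{H+C(1+k_+)I_k}{\lambda_k}.$$
Finally, gluing constant trackers shows that $\tau$ itself is a tracker, with finite cost and zero error. For the link from $u^k$ to $\tau$ with $\beta=\lambda_k$, the right-hand side of (17) tends to $0$ as $k\to\infty$. Since $\sum_{k>k_0}\lambda/\lambda_k\le1/2$, we conclude that
$$\mathbf E\big[\lambda(Y_\tau-Y_{t_0})-4\lambda^2R_2(\tau,t_0)^2\big]\le H+C\Sigma,\qquad\Sigma=\sum_{k\ge k_0}(1+k_+)I_k\frac\lambda{\lambda_k}.\tag{19}$$

Put $a=\lambda\gamma/D+\lambda w$. By (18), $\Sigma\le CDa$. The bound $\lambda/\lambda_k\le2^{k_0-k}$ also gives $\Sigma\le CD(1+(k_0)_+)$. If $k_0>0$, then $2^{k_0}=\lambda_{k_0}/\lambda_0\le144a$. Together, these estimates show that
$$\Sigma\le CD\log(1+a).$$

*Exponential moments.* Let $Z$ be the supremum in (7), and suppose that $\mathbb P(\Theta\le\gamma)>0$. Let $Z'$ be the corresponding maximum over a finite subset of $S$ containing $t_0$, attained at $\tau$. For $M>0$, let $\mathbb Q$ have density proportional to $e^{Z'\wedge M}\mathbf 1_{\Theta\le\gamma}$. By (19),
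$$\log\mathbb E\big[e^{Z'\wedge M}\mathbf 1_{\Theta\le\gamma}\big]=\mathbf E[Z'\wedge M]-H\le CD\log(1+a).$$
Write $\varphi(x)=1+x/D+\lambda w$. By monotone convergence, there is a universal constant $C_1$ such that
$$\mathbb E\big[e^Z\mathbf 1_{\Theta\le\gamma}\big]\le\varphi(\lambda\gamma)^{C_1D}\qquad\text{for all }\gamma>0.$$

*Peeling.* We split $\mathbb E[e^Z\varphi(\lambda\Theta)^{-(2C_1+1)D}]$ according to the size of $\lambda\Theta$. The event $\{\lambda\Theta\le1\}$ contributes at most $(\varphi(1)/\varphi(0))^{C_1D}\le e^{C_1}$. Since $\varphi(2x)\le\varphi(x)^2$, the event $\{2^j<\lambda\Theta\le2^{j+1}\}$ contributes at most $\varphi(2^j)^{-D}\le2^{-j}$ for each $j\ge0$. Summing over $j$ proves (7). □

*Proof of Theorem 4.* The martingales below are a block version of the binary search example of online learning, which goes back to [20]. The issue is to place their index set in the unit ball so that a small matrix $K$ dominates $R_2$. We do this with Schulman's tree codes [21], in the random convolutional form used in [22].

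A word $x\in\{\pm1\}^{mB}$ is viewed as $m$ consecutive blocks of length $B$. Let $\ell(x,z)\in\{0,\dots,m\}$ be the number of initial blocks on which $x$ and $z$ agree.

**Lemma 10.** *For all integers $m,B\ge1$, there are maps $\phi_1,\dots,\phi_m$ from $\{\pm1\}^{mB}$ to the unit sphere of $\mathbb R^{16B}$ such that $\phi_j(x)$ depends only on the first $j$ blocks of $x$, and*
$$\sum_{j=a+1}^b\langle\phi_j(x),\phi_j(z)\rangle\le\frac{b-a}2\qquad\text{whenever }\ell(x,z)=a<b\le m.$$

*Proof of Lemma 10.* Identify each block $x^{(k)}$ with an element of $\mathbb F_2^B$. Let $G_0,\dots,G_{m-1}$ be independent uniform $16B\times B$ matrices over $\mathbb F_2$. Let $\phi_j(x)$ be the vector of signs associated with $\sum_{k\le j}G_{j-k}x^{(k)}$, divided by $\sqrt{16B}$.

Put $L=b-a$ and $y^{(k)}=x^{(a+k)}-z^{(a+k)}$, so that $y^{(1)}\ne0$. The sum in the lemma is $L$ times the average of the signs associated with the vectors $\sum_{k\le j}G_{j-k}y^{(k)}$, $1\le j\le L$. These vectors are independent and uniform, because the $j$-th one is the first to involve $G_{j-1}$, and does so through the term $G_{j-1}y^{(1)}$.

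By Hoeffding's inequality, the average exceeds $1/2$ with probability at most $e^{-2BL}$. This event depends only on $(y^{(1)},\dots,y^{(L)})$. The total failure probability is therefore at most $\sum_{L\ge1}(2e^{-2})^{BL}<1$. □

Write $\Lambda_k=\Lambda_k(K_0)$. If $D<1024$, take $n=1$, $S=\{\pm e_1\}$, $Y_t=\sqrt{\Lambda_1}\langle t,e_1\rangle X_1$ and $K=\Lambda_1e_1e_1^{\mathsf T}$, and conclude by (6).

Now let $D\ge1024$. Let $m$ be the largest integer in $[1,\sqrt D]$ with $D\Lambda_m/m\ge m\Lambda_D$. It exists, since $m=1$ qualifies. We claim that
$$\Gamma(K_0)^2\le5m\Lambda_D.\tag{20}$$
If $m+1\le\sqrt D$, this follows by using $m+1$ in the definition of $\Gamma$. Otherwise $D\le4m^2$, and it follows by using $m$.

Put $B=\lfloor D/(32m)\rfloor\ge1$ and $n=mB$, so that $D/64\le n\le D/32$. Take $\phi_1,\dots,\phi_m$ from Lemma 10. Let $\psi$ be the map given by the same lemma for a single block of length $n$. Define $S$ as the set of unit vectors
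$$t(x)=\Big(\frac{\psi(x)}{\sqrt2},\frac{\phi_1(x)}{\sqrt{2m}},\dots,\frac{\phi_m(x)}{\sqrt{2m}}\Big)\in\mathbb R^{32n}\subset\mathbb R^D,\qquad x\in\{\pm1\}^n.$$
The first component ensures that $|t(x)-t(y)|^2\ge1/2$ for $x\ne y$.

Let $z$ be the random word $(\operatorname{sign}X_i)_{i\le n}$, and let $\alpha\ge0$ be chosen below. For $i$ in the $j$-th block, put
$$h_{t(x),i}=\sqrt\alpha\;x_i\,\mathbf 1_{\ell(x,z)\ge j-1}.$$
This is a function of $X_1,\dots,X_{i-1}$, so (4) holds with $w=0$. We have $Y_{t(z)}=\sqrt\alpha\sum_i|X_i|$ and $\mathbb EY_{t_0}=0$. Hence
$$\mathbb E\sup_{t\in S}(Y_t-Y_{t_0})\ge n\sqrt{2\alpha/\pi}.\tag{21}$$

We now construct $K$. Let $x\ne y$, with $a=\ell(x,z)\le b=\ell(y,z)$. The coefficients $h_{t(x),i}$ and $h_{t(y),i}$ can differ only in the blocks numbered $a+1,\dots,b+1$. Therefore
$$R_2(t(x),t(y))^2\le4\alpha B(b-a+1).$$
For each $j$, consider the unit vector of $\mathbb R^D$ equal to $\phi_j(z)$ on the coordinates reserved for $\phi_j$, and to zero elsewhere. Let $\Pi$ be the random orthogonal projection onto the span of these $m$ orthonormal vectors. Since $\phi_j(y)=\phi_j(z)$ for $j\le b$, Lemma 10 and the Cauchy–Schwarz inequality give
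$$|\Pi(t(y)-t(x))|^2\ge\frac1{2m}\sum_{j=a+1}^b\big(1-\langle\phi_j(x),\phi_j(z)\rangle\big)^2\ge\frac{b-a}{8m}.$$
Thus (5) holds with
$$K=32\alpha n\,\Pi+8\alpha B\,\mathrm{Id},\qquad\Lambda_k(K)=32\alpha n(k\wedge m)+8\alpha Bk.$$

Because $\Lambda_k\ge(k\wedge m)\Lambda_m/m$ and $\Lambda_k\ge k\Lambda_D/D$, all the constraints $\Lambda_k(K)\le\Lambda_k$ hold for
$$\alpha=\frac{\Lambda_m}{64nm}\wedge\frac{\Lambda_D}{16BD}.$$
For this value, $\alpha n^2\ge2^{-12}\big((D\Lambda_m/m)\wedge(m\Lambda_D)\big)=2^{-12}m\Lambda_D$. The theorem follows from (20) and (21). □

*Proof of Proposition 5.* Let $\theta$ be uniform on the unit sphere, let $\xi$ be an independent fair sign, and put $b=\sqrt{D/8}$. Define
$$K=\theta\theta^{\mathsf T}+D^{-1}\mathrm{Id},\qquad Y_t=\xi\,b\,\big(\langle\theta,t\rangle-\tfrac12\big)_+.$$
The expected supremum of $Y_t-Y_{t_0}$ is $b/4\ge\sqrt D/12$. It remains to check (1).

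Fix $s,t,\lambda$, and put $a=\lambda|s-t|$ and $y=\lambda|s-t|_K$, so that $a^2/D\le y^2\le2a^2$. Let $A$ be the event $\{\langle\theta,s\rangle\vee\langle\theta,t\rangle>1/2\}$. The standard bound on spherical caps [23, Lemma 2.2] gives $\mathbb P(A)\le2e^{-D/8}$. Moreover,
$$\lambda|Y_s-Y_t|\le by\,\mathbf 1_A,\qquad(\cosh(by)-1)e^{-y^2/2}\le(1\wedge y^2)\,e^{b^2/2}.$$
Averaging first over $\xi$, we obtain
$$\mathbb E\,e^{\lambda(Y_s-Y_t)-y^2/2}\le e^{-a^2/(2D)}+4e^{-D/16}(1\wedge a^2)\le1-(1\wedge a^2)\Big(\frac1{3D}-4e^{-D/16}\Big).$$
The right-hand side is at most $1$ when $D\ge128$. □
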